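# Tracking a Time-Varying Nash Equilibrium With Random Local Updates: A Short Proof and Corrected Constants

Claude

*Autonomous unpublished manuscript*

*Abstract*—Zhang, Shi, Zhu, Dall'Anese, and Başar stated a mean-square tracking bound for a projected-gradient scheme in which the areas of a distribution network update at random times from noisy measurements. Two constants in that bound are incorrect, and explicit examples show that it fails as printed. This paper gives a short, self-contained proof of the corrected bound. The hypotheses are those used in the original argument: a Lipschitz and strongly monotone pseudo-gradient, equilibrium drift and measurement mismatch bounded in mean square, and Bernoulli activations independent of the current iterate, game, and measurement. The step-size range, the geometric rate, and the measurement term are unchanged. The initial-error and drift terms acquire explicit factors, none of which can be reduced in general while the rest of the bound is kept. The proof applies the same random update to the iterate and to the equilibrium, and then expands one square in a weighted norm.

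## I. Introduction

Controllers in a power distribution system are coupled through the grid even when they cannot communicate. In [1], distribution system management (DSM) under this limitation is modeled as a game among communication areas. At random times, each area takes a projected-gradient step based on its own measurements. The main result, [1, Theorem 4], bounds the mean-square distance from the iterate to the moving Nash equilibrium (NE).

The argument in [1] has four stages: a contraction estimate for each area, a trace computation for the random activations, a comparison with an auxiliary noise-free iterate, and a perturbation for the drift. Two of these contain errors. Inequality (11) of [1] applies strong monotonicity and Lipschitz continuity to a single block, although they hold only for the whole vector. In (22) of [1], the factor that Young's inequality places on the drift is lost. Each error makes the printed bound false, so a correct proof has to change its constants.

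The tools for a repair are known. Weighting each block by the inverse of its activation probability is a standard device; see, e.g., [2]–[5]. In particular, Combettes and Pesquet [3, Corollary 3.2] obtain a mean-square bound for a stationary fixed point and summable errors. Its prefactor is the ratio of the largest to the smallest probability. Drift is commonly handled by the triangle inequality, as in [6, Theorem 1]. Random updates, persistent errors, and drift are treated together in [7]–[9]. The closest of these results is [9, Theorem 3], which bounds the *first* moment of the tracking error and involves the square root of the same ratio. We borrow both the weights and the triangle inequality from this literature.

The contributions are the following.

• We prove the corrected mean-square bound directly, without auxiliary lemmas. The NE is a fixed point of the exact update for *every* activation pattern, so the projection can be removed before any averaging. One identity then disposes of the activations. The per-area estimate, trace computation, and auxiliary iterate of [1] are not needed. Neither are the operator contraction property, the conditioning on activation patterns, and the perturbation theorem on which [3] relies.

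• We refute the printed bound on systems with one and two buses, and show that the correcting factors cannot be reduced in general.

Section II gives the model and the claim of [1]. Section III contains the theorem and its complete proof. Section IV presents the test cases, which the proof does not use, and Section V concludes.

## II. Modeling and Problem Formulation

### A. Game among communication areas

The buses are partitioned into areas $\kappa\in\mathcal K$. At time $t$, area $\kappa$ selects its real and reactive powers $\mathbf x_\kappa$ from a nonempty compact convex set $\mathcal X^{(t)}_\kappa$. Let $\mathcal X^{(t)}:=\prod_\kappa\mathcal X^{(t)}_\kappa$. The controlled quantity is $\mathbf z=\mathbf H\mathbf x+\bar{\mathbf z}^{(t)}$, and area $\kappa$ minimizes

$$U^{(t)}_\kappa(\mathbf x)=\frac\eta2\|\mathbf z_\kappa-\boldsymbol\mu_\kappa\|^2+\gamma C^{(t)}_\kappa(\mathbf x_\kappa).$$

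Here $\eta>0$, $\gamma\ge0$, $\boldsymbol\mu$ is the desired profile, and $C^{(t)}_\kappa$ is the cost of providing power. Unmarked norms are Euclidean or spectral. The data of this game $\mathcal G^{(t)}$ may be random. With $\tilde{\mathbf H}:=\operatorname{diag}\{\mathbf H_{\kappa,\kappa}\}$, its pseudo-gradient is

$$\boldsymbol\Phi^{(t)}(\mathbf x):=[\nabla_{\mathbf x_\kappa}U^{(t)}_\kappa(\mathbf x)]_{\kappa}=\eta\tilde{\mathbf H}^T(\mathbf H\mathbf x+\bar{\mathbf z}^{(t)}-\boldsymbol\mu)+\gamma\nabla\mathbf C^{(t)}(\mathbf x).$$

Let $\mathcal X$ be a convex operating region, not a single point, that contains the initial point $\mathbf x^{(0)}$ and every $\mathcal X^{(t)}$.

**Assumption 1.** *The costs are convex and differentiable, and $\nabla\mathbf C^{(t)}$ is $L$-Lipschitz on $\mathcal X$.*

**Assumption 2.** *For some $m>0$, all $t$, and all $\mathbf x,\mathbf y\in\mathcal X$,*
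$$\langle\boldsymbol\Phi^{(t)}(\mathbf x)-\boldsymbol\Phi^{(t)}(\mathbf y),\mathbf x-\mathbf y\rangle\ge m\|\mathbf x-\mathbf y\|^2 .$$

By the triangle inequality, $\boldsymbol\Phi^{(t)}$ is Lipschitz with constant $L_\Phi:=\eta\|\tilde{\mathbf H}^T\mathbf H\|+\gamma L$, and necessarily $m\le L_\Phi$. Each area solves a convex problem, so $\mathbf x^{*,(t)}\in\mathcal X^{(t)}$ is an NE exactly when

$$\langle\boldsymbol\Phi^{(t)}_\kappa(\mathbf x^{*,(t)}),\,\mathbf y-\mathbf x^{*,(t)}_\kappa\rangle\ge0,\qquad\forall\,\mathbf y\in\mathcal X^{(t)}_\kappa,\ \kappa\in\mathcal K.\tag{1}$$

There is exactly one NE, because a variational inequality with a continuous, strongly monotone map on a nonempty closed convex set has a unique solution [10, Theorem 2.3.3].

### B. Asynchronous random update

Let $\check{\mathbf z}^{(t)}$ be the measurement of $\mathbf z^{(t)}:=\mathbf H\mathbf x^{(t)}+\bar{\mathbf z}^{(t)}$. Let $\mathbb P^{(t)}$ be the projection onto $\mathcal X^{(t)}$, which acts area by area. The algorithm of [1] is

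$$\mathbf x^{(t+1)}=\mathbb P^{(t)}\Big\{\mathbf x^{(t)}-\epsilon\mathbf B^{(t)}\big[\eta\tilde{\mathbf H}^T(\check{\mathbf z}^{(t)}-\boldsymbol\mu)+\gamma\nabla\mathbf C^{(t)}(\mathbf x^{(t)})\big]\Big\},\tag{2}$$

where $\mathbf B^{(t)}=\operatorname{diag}\{\beta^{(t)}_\kappa\mathbf I\}$ and $\beta^{(t)}_\kappa\in\{0,1\}$ indicates whether area $\kappa$ is active.

**Assumption 3.** *[Random Update] Each $\beta^{(t)}_\kappa$ has mean $b_\kappa>0$, and $\mathbf B^{(t)}$ is independent of $(\mathbf x^{(t)},\mathcal G^{(t)},\check{\mathbf z}^{(t)})$.*

**Assumption 4.** *[Drift and Mismatch] There are constants $B_1,B_2\ge0$ such that, for all $t$,*
$$\mathbb E\|\mathbf x^{*,(t+1)}-\mathbf x^{*,(t)}\|^2\le B_1,\qquad \mathbb E\|\check{\mathbf z}^{(t)}-\mathbf z^{(t)}\|^2\le B_2 .$$

**Remark 1.** Two conventions of [1] are made explicit here. The region $\mathcal X$ is common to all times, since $\boldsymbol\Phi^{(t)}$ is evaluated at a point of $\mathcal X^{(t-1)}$. Also, [1] states only that $\mathbf B^{(t)}$ is independent of $\mathbf x^{(t)}$, but its steps (20) and (21) use independence from the game and the measurement too. Remark 3 shows how to drop independence from the measurement.

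### C. The bound under study

Write $\mathcal E_t:=\mathbb E\|\mathbf x^{(t)}-\mathbf x^{*,(t)}\|^2$, with $\mathcal E_0$ finite. Let $b_{\min}$ and $b_{\max}$ be the extreme values of $b_\kappa$. For $\epsilon\in(0,2m/L_\Phi^2)$, set

$$\rho:=2\epsilon m-\epsilon^2L_\Phi^2\in(0,1],\qquad\theta:=\sqrt{1-\rho b_{\min}},\qquad\sigma:=\epsilon\eta\|\tilde{\mathbf H}\|\sqrt{b_{\max}B_2}.$$

For $c_1,c_2>0$, set

$$s:=(1+c_1)(1+c_2),\qquad\xi:=s\theta^2,\qquad\Delta_2:=\Big(1+\frac1{c_1}\Big)\Big(1+\frac1{c_2}\Big)\sigma^2=\frac{s\sigma^2}{c_1c_2}.$$

In this notation, [1, Theorem 4] asserts that for small $c_1,c_2$ with $\xi\in(0,1)$,

$$\mathcal E_t\le\xi^t\mathcal E_0+\frac{1-\xi^t}{1-\xi}\,(\Delta_2+B_1).\tag{3}$$

Section IV refutes (3). The factors missing from it are

$$\chi:=\frac{b_{\max}}{b_{\min}},\qquad\lambda:=\frac{s}{c_1+c_2}.$$

## III. Tracking Performance of the Dynamic DSM Algorithm

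**Theorem 1.** *Under Assumptions 1–4, let $\epsilon\in(0,2m/L_\Phi^2)$ and let $c_1,c_2>0$ satisfy $\xi<1$. Then for all $t\ge0$ the update (2) satisfies*

$$\mathcal E_t\le\chi\,\xi^t\mathcal E_0+\frac{1-\xi^t}{1-\xi}\,(\Delta_2+\chi\lambda B_1).\tag{4}$$

**Proof.** On square-integrable random vectors, define the inner product

$$\langle\mathbf u,\mathbf v\rangle_w:=\sum_\kappa\frac{b_{\max}}{b_\kappa}\,\mathbb E\langle\mathbf u_\kappa,\mathbf v_\kappa\rangle,\qquad\text{so that}\quad\mathbb E\|\mathbf v\|^2\le\|\mathbf v\|_w^2\le\chi\,\mathbb E\|\mathbf v\|^2 .$$

Let $r_t:=\|\mathbf x^{(t)}-\mathbf x^{*,(t)}\|_w$. Fix $t$, drop the superscript $(t)$, and put

$$\mathbf e:=\mathbf x-\mathbf x^*,\qquad\mathbf g:=\boldsymbol\Phi(\mathbf x)-\boldsymbol\Phi(\mathbf x^*),\qquad\mathbf n:=\eta\tilde{\mathbf H}^T(\check{\mathbf z}-\mathbf z).$$

The triple $(\mathbf e,\mathbf g,\mathbf n)$ is independent of $\mathbf B$, and $\mathbb E\beta_\kappa=\mathbb E\beta_\kappa^2=b_\kappa$. Hence the weights cancel the activations:

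$$\langle\mathbf u,\mathbf B\mathbf v\rangle_w=\langle\mathbf B\mathbf u,\mathbf B\mathbf v\rangle_w=b_{\max}\,\mathbb E\langle\mathbf u,\mathbf v\rangle,\qquad\mathbf u,\mathbf v\in\{\mathbf e,\mathbf g,\mathbf n\}.\tag{5}$$

Expanding the square and using strong monotonicity and Lipschitz continuity, we get

$$\|\mathbf e-\epsilon\mathbf B\mathbf g\|_w^2=r_t^2-b_{\max}\mathbb E\big[2\epsilon\langle\mathbf e,\mathbf g\rangle-\epsilon^2\|\mathbf g\|^2\big]\le r_t^2-\rho\,b_{\max}\mathbb E\|\mathbf e\|^2\le\theta^2r_t^2.\tag{6}$$

Multiplying (1) by $\epsilon\beta_\kappa\ge0$ shows that $\mathbf x^*=\mathbb P[\mathbf x^*-\epsilon\mathbf B\boldsymbol\Phi(\mathbf x^*)]$ for every value of $\mathbf B$. The update is $\mathbf x^{(t+1)}=\mathbb P[\mathbf x-\epsilon\mathbf B(\boldsymbol\Phi(\mathbf x)+\mathbf n)]$. The projection is nonexpansive in each block, and thus in $\|\cdot\|_w$. The triangle inequality, (5), (6), and Assumption 4 now give

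$$\begin{aligned}r_{t+1}&\le\|\mathbf e-\epsilon\mathbf B\mathbf g\|_w+\epsilon\|\mathbf B\mathbf n\|_w+\|\mathbf x^{*,(t+1)}-\mathbf x^{*}\|_w\\&\le\theta r_t+\sigma+\sqrt{\chi B_1}.\end{aligned}\tag{7}$$

In particular, every $r_t$ is finite by induction. Since $1+c_1c_2+(c_1+c_2)=s$, the Cauchy–Schwarz inequality yields

$$r_{t+1}^2\le s\Big(\theta^2r_t^2+\frac{\sigma^2}{c_1c_2}+\frac{\chi B_1}{c_1+c_2}\Big)=\xi r_t^2+\Delta_2+\chi\lambda B_1.\tag{8}$$

Iterating (8) and using $\mathcal E_t\le r_t^2$ and $r_0^2\le\chi\mathcal E_0$ proves (4). ∎

The parameters $c_1,c_2$ serve only to match the form of (3). Working with (7) removes them, and gives corrected versions of Corollary 1 and Theorem 3 of [1].

**Corollary 1.** *[Steady-State Error and Linear Convergence] Under the conditions of Theorem 1,*

$$\limsup_{t\to\infty}\mathcal E_t\le\Big(\frac{\sigma+\sqrt{\chi B_1}}{1-\theta}\Big)^2\le\frac{\Delta_2+\chi\lambda B_1}{1-\xi}.$$

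*If the game is time-invariant and the measurements are exact, then $\mathcal E_t\le\chi(1-\rho b_{\min})^t\mathcal E_0$.*

**Proof.** Let $r$ solve $r=\theta r+\sigma+\sqrt{\chi B_1}$. By (7), $r_t\le\theta^tr_0+r$. This gives the first inequality and, with $B_1=B_2=0$, the last claim. Applying the Cauchy–Schwarz step in (8) to the equation for $r$ gives $r^2\le\xi r^2+\Delta_2+\chi\lambda B_1$, which is the second inequality. ∎

**Remark 2.** The drift constant in [1] is introduced by an existence statement. If one is free to enlarge it, then (3) holds verbatim with $B_1':=\chi\lambda B_1+(\chi-1)\xi\mathcal E_0\ge B_1$ in place of $B_1$. This is trivial for $t=0$. For $t\ge1$ it follows from (4), because $\xi^t\le\xi(1-\xi^t)/(1-\xi)$. What fails is (3) for a *given* valid drift bound.

**Remark 3.** Suppose that $\mathbf B^{(t)}$ is independent only of $(\mathbf x^{(t)},\mathcal G^{(t)})$. For deterministic games, this is the independence condition literally stated in [1]. Then (4) holds with $4\lambda/3$ in place of $\lambda$.

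Indeed, (6) is unaffected, and in (7) we have $\epsilon\|\mathbf B\mathbf n\|_w\le\epsilon\|\mathbf n\|_w\le\sigma/\sqrt{b_{\min}}$. In (8), use the weights $1$, $c_1c_2/b_{\min}$, and $\omega:=c_1+c_2-c_1c_2(1/b_{\min}-1)$, which again sum to $s$. From $s(1-b_{\min})\le\xi<1$ we get $1/b_{\min}-1<1/(s-1)<1/(c_1+c_2)$. Therefore $\omega\ge\frac34(c_1+c_2)$, as required.

## IV. Analytical Test Cases

This section shows that the changes from (3) to (4) are necessary. All cases have two measured quantities per bus, $\eta=1$, $\gamma=0$, and $\boldsymbol\mu=\mathbf 0$. The costs play no role and can be taken to be strongly convex quadratics, as [1] requires. We set $\bar{\mathbf z}^{(t)}=-\mathbf H\mathbf a^{(t)}$ for a deterministic feasible point $\mathbf a^{(t)}$, which is then the NE. All reactive components are zero throughout, so only real powers are listed.

Unless stated otherwise, the measurements are exact, and the feasible sets are boxes so large that the projection is inactive over the horizon considered. When there is no mismatch, $B_2$ may be zero or any positive number, however small. The same holds for $B_1$ when there is no drift.

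### A. The drift of the NE

Take one bus with $\mathbf H=\mathbf I_2$, $b_1=1$, and $\epsilon\in(0,1)$. Then $m=L_\Phi=\chi=1$ and $\theta=1-\epsilon$. With mismatch $n^{(t)}$, the error obeys

$$e^{(t+1)}=\theta e^{(t)}-\epsilon n^{(t)}-(a^{(t+1)}-a^{(t)}).$$

*1) Failure of (3):* Let $\epsilon=1/2$ and $x^{(0)}=0$. Let $a^{(t)}$ run periodically through $0,1,2,1$, so that $B_1=1$. Then $\mathcal E_0=0$ and $\mathcal E_2=9/4$. The right side of (3) at $t=2$ is $(1+\xi)(1+\Delta_2)$. For any admissible $c_1,c_2$, this is less than $9/4$ once $B_2$ is small enough that $\Delta_2\le1/8$.

The steady-state bound $(\Delta_2+B_1)/(1-\xi)$ of [1, Corollary 1] fails as well. The error approaches the cycle $\frac65,-\frac25,-\frac65,\frac25$, so $\limsup_t\mathcal E_t=36/25$. That bound tends to $4/3<36/25$ as $B_2\to0$ and then $c_1,c_2\to0$.

*2) Equality in (4):* Given any $c_1,c_2>0$, choose $\epsilon$ close enough to $1$ that $\xi<1$. Take

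$$e^{(0)}=1/\theta,\qquad n^{(0)}=-c_1c_2/\epsilon,\qquad a^{(1)}-a^{(0)}=-(c_1+c_2),$$

with no later drift or mismatch, and with the smallest valid $B_1,B_2$. Then $\mathcal E_1=s^2$. The right side of (4) at $t=1$ is $s+sc_1c_2+s(c_1+c_2)=s^2$. Thus $\lambda$ cannot be replaced by a smaller function of $(c_1,c_2)$.

### B. Unequal update probabilities

Take two buses, each forming its own area, with $b_1\ge b_2$ and

$$\mathbf H=(\mathbf I_2+h\mathbf J)\otimes\mathbf I_2,\qquad\mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Then $\tilde{\mathbf H}=\mathbf I$, $m=1$, and $L_\Phi^2=1+h^2$.

Let $h=3$, $\epsilon=1/10$, $(b_1,b_2)=(1,1/2)$, $\mathbf a^{(t)}\equiv\mathbf 0$, and $\mathbf x^{(0)}=(1,-1)$. The next iterate is $(1.2,-0.6)$ or $(1.2,-1)$, with equal probability. Hence

$$\mathcal E_1=2.12>2=\mathcal E_0 .$$

This contradicts (3) for small $B_1,B_2$. It also contradicts the per-area estimate [1, (11)], since the error of the active first area grows. The next result shows that the whole factor $\chi$ is needed.

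**Proposition 1.** *Fix $1\ge b_1\ge b_2>0$ and $0\le\chi'<\chi=b_1/b_2$. If either occurrence of $\chi$ in (4) is replaced by $\chi'$, the bound fails for some two-area instance that has these probabilities and meets the conditions of Theorem 1.*

**Proof.** Let $h\to\infty$ through the integers, with $\epsilon=h^{-3}$ and $B_2=0$. This step-size is admissible, and $\rho\sim2\epsilon$. The mean error $\mathbf u^{(t)}:=\mathbb E[\mathbf x^{(t)}-\mathbf a^{(t)}]$ satisfies $\mathcal E_t\ge\|\mathbf u^{(t)}\|^2$. With $\mathbf D:=\operatorname{diag}(b_1,b_2)$, a slot without drift multiplies the mean error by $\mathbf I-h^{-2}(\mathbf D\mathbf J+\mathbf D/h)$.

Put $\tau:=\pi/(2\sqrt{b_1b_2})$ and $k:=\lfloor\tau h^2\rfloor$. Since $(\mathbf D\mathbf J)^2=-b_1b_2\mathbf I$,

$$\big[\mathbf I-h^{-2}(\mathbf D\mathbf J+\mathbf D/h)\big]^k\longrightarrow\exp(-\tau\mathbf D\mathbf J)=-\frac{\mathbf D\mathbf J}{\sqrt{b_1b_2}}.\tag{9}$$

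The limit maps $(0,1)$ to $(-\sqrt\chi,0)$.

**Initial-error term:** Take $\mathbf a^{(t)}\equiv\mathbf 0$, $B_1=0$, and $\mathbf x^{(0)}=(0,1)$. By (9), $\mathcal E_k\ge\chi-o(1)$. The modified bound is at most $\chi'$.

**Drift term:** Take $\mathbf x^{(0)}=\mathbf 0$, $\ell:=h^4$, and $\mathbf a^{(t)}=(0,-\min\{t,\ell\})$, so that $\mathcal E_0=0$ and $B_1=1$. For $t<\ell$, set $\mathcal X_1^{(t)}=\{\mathbf 0\}$. During these slots the first error stays at zero, and $u_2^{(t+1)}=(1-\epsilon b_2)u_2^{(t)}+1$. Hence $u_2^{(\ell)}\sim1/(\epsilon b_2)$. From time $\ell$ on, use large boxes. By (9),

$$\mathcal E_{\ell+k}\ge\frac{\chi-o(1)}{(\epsilon b_2)^2}.$$

Choose $c_1=c_2=\epsilon b_2/2$. Then $1-\xi\sim\epsilon b_2$ and $\lambda\sim1/(\epsilon b_2)$, so the modified bound is at most $(\chi'+o(1))/(\epsilon b_2)^2$. ∎

**Remark 4.** The bounded-delay result [1, Theorem 2] rests on the same per-area estimate and also fails. Keep $h=3$, $\epsilon=1/10$, and $\mathbf a^{(t)}\equiv\mathbf 0$, and restrict both powers to $[-1,1]$. Start at $(1,1)$ and let the areas take turns of ten slots, beginning with the first. The active gradient has constant sign and magnitude at least $2$ during each turn, so the active coordinate crosses the whole interval. The iterate therefore cycles through the four corners forever. Stronger conditions for convergence in asynchronous games are studied in [11].

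## V. Concluding Remarks

For a Lipschitz, strongly monotone game with independent random activations and with drift and mismatch bounded in mean square, the tracking analysis of (2) reduces to the expansion (6) and the triangle inequality (7). The resulting bound keeps the step-size range, rate, and measurement term of [1]. It multiplies the initial error by $\chi$ and the drift bound by $\chi\lambda$, and the test cases show that these corrections are necessary. When all areas update with the same probability, only the drift coefficient changes.
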